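\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\textbf{Minimax Rates for the Proportion of Null Hypotheses Under Strong Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several estimators of the proportion $\pi_0$ of null hypotheses are known to remain consistent under weak dependence, but the best possible accuracy in this setting has not been known. We consider stationary p-values with a marginal density, whose alternative density vanishes on an interval of known length $\delta\le 1/2$. For every prescribed bound on the strong mixing coefficients, every $\delta$ and every sample size, we determine the minimax absolute error up to universal constants. Storey's estimator attains it when the interval is $(1-\delta,1]$, and the lowest bar of a histogram attains it when the position is unknown. Over H\"older densities of order at most one, the rate for independent data survives only under $m$-dependence; even geometric mixing loses a power of $\log n$. If no bound on the mixing rate is prescribed, no estimator is consistent for all strongly mixing sequences.
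\end{abstract}

\section{Introduction}
For independent tests, the procedure of \citet{bh95} uses only a fraction $\pi_0$ of its nominal false discovery rate, where $\pi_0$ is the proportion of true null hypotheses. \citet{bh00} and \citet{storey} recover the lost power by estimating $\pi_0$. Much is known about this estimation problem for independent p-values. \citet{gw} and \citet{ps} described the identifiable version of $\pi_0$ and studied its consistent estimation. \citet{cr} and \citet{nm} analysed histogram estimators when the alternative density vanishes on an interval, and the latter obtained the rate $n^{-1/2}$ together with information bounds. Lower bounds in other independent models are due to \citet{cj} and \citet{armstrong}.

Under mixing, the available results are sufficient conditions. \citet{jc} treated Gaussian mixtures with polynomially decreasing strong mixing coefficients $\alpha_k$. \citet{das} showed that Storey's estimator keeps its limit for stationary ergodic p-values, and that the Patra--Sen estimator is consistent if the empirical distribution function converges at rate $n^{-1/2}$, for instance if $\alpha_k=O(k^{-5})$. The simulations in that paper deteriorate under dependence, and it ends by asking for a consistent estimator that is reliable under weak dependence. Upper bounds on the error can also be drawn from general inequalities for mixing sequences, such as those of \citet{rio} and \citet{dm}. We know of no earlier minimax lower bound for $\pi_0$ that reflects the mixing rate.

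This article determines how far these results can be improved by any estimator. Suppose that the p-values are stationary with $\alpha_k\le a_k$, where $1=a_0\ge a_1\ge\cdots\ge0$ is arbitrary. Suppose also that the alternative density vanishes on an interval of known length $\delta\le1/2$ and unknown position. We prove that the minimax absolute error is, up to universal constants, the smaller of $1$ and
\begin{equation}\label{formula}
\min_{q\ge1}\Big\{\frac{q}{n\delta}+\frac1q\sum_{k=0}^{q-1}\min\Big(1,\frac{a_k}{\delta}\Big)\Big\}
\;+\;\Big\{\frac{1}{n\delta}\,\sup_{k\ge0}\,(k+1)\log_+\frac{a_k}{\delta}\Big\}^{1/2}.
\end{equation}
No summability or regularity of $(a_k)$ is assumed. The first term is the cost of measuring the density on the interval, and it is the whole answer when the interval is $(1-\delta,1]$. The second term is the cost of finding the interval. The formula also yields the exact rates, logarithms included, over H\"older classes of order at most one (Table~\ref{rates}). Before proving it, we show that some bound $(a_k)$ is indispensable: strong mixing at an unspecified rate admits no consistent estimator.

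\section{The model and the mixing classes}
Let $(P_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $[0,1]$ with marginal law $F$ and marginal density
\[
f=\pi_0+(1-\pi_0)f_{\mathrm{alt}} .
\]
We observe $P_1,\dots,P_n$ and write $F_n$ for their empirical law. The symbols $F$ and $F_n$ also denote the distribution functions. Following \citet{gw}, \citet{ps} and \citet{das}, our target is the identifiable proportion
\[
\pi_0=\pi_0(f)=\essinf_{[0,1]}f .
\]
It is the true proportion whenever $f_{\mathrm{alt}}$ vanishes on an interval. For $0<\delta\le1/2$ and $s>0$ we use three classes of densities.
\begin{itemize}
\item $\cS_\delta$: $f=\pi_0(f)$ almost everywhere on $(1-\delta,1]$.
\item $\cZ_\delta$: $f=\pi_0(f)$ almost everywhere on some interval of length $\delta$.
\item $\cH_s$: for every $\eta\in(0,1/2]$, we have $f\le\pi_0(f)+\eta^s$ almost everywhere on some interval of length $\eta$.
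\end{itemize}
For $s\le1$, the class $\cH_s$ contains the \emph{H\"older ball} of densities with $|f(t)-f(t')|\le|t-t'|^s$.

For two $\sigma$-fields, put $\alpha(\cF,\mathcal G)=\sup\{|\Pr(E\cap E')-\Pr(E)\Pr(E')|:E\in\cF,\ E'\in\mathcal G\}$. Let $\alpha_k$ be this coefficient for $\sigma(P_i:i\le0)$ and $\sigma(P_i:i\ge k)$. The sequence is strongly mixing if $\alpha_k\to0$. We call it \emph{finitely dependent} if it is $m$-dependent for some $m$.

A \emph{rate} is a sequence $a=(a_k)_{k\ge0}$ with $1=a_0\ge a_1\ge\cdots\ge0$. Let $\cM(a)$ be the set of stationary sequences with $\alpha_k\le a_k$ for all $k\ge1$. For a class $\mathcal C$ of densities, the minimax risk is
\[
R_n(a,\mathcal C)=\inf_{T_n}\ \sup\big\{\E|T_n(P_1,\dots,P_n)-\pi_0(f)| : (P_i)\in\cM(a),\ f\in\mathcal C\big\}.
\]
With $q$ ranging over the positive integers and $\log_+y=\log\max(1,y)$, set
\begin{gather*}
b_k=\min(1,a_k/\delta),\qquad W(q)=\sum_{k=0}^{q-1}b_k,\qquad K=\sup_{k\ge0}\,(k+1)\log_+(a_k/\delta),\\
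A=\min_{q}\Big\{\frac q{n\delta}+\frac{W(q)}q\Big\},\qquad B=\sqrt{\frac K{n\delta}},\qquad r_n(\delta)=\min(1,A+B).
\end{gather*}
Thus $A$ and $B$ are the two terms of \eqref{formula}. If $q$ attains the minimum in $A$, then
\begin{equation}\label{optq}
q\le n\delta A,\qquad b_q\le W(q)/q\le A,\qquad 2\sqrt{n\delta W(q)}\le n\delta A .
\end{equation}

All our examples come from a discrete version of the $M/G/\infty$ model \citep{cox}. Take a countable set of types $\tau$, with lengths $\ell_\tau\in\mathbb N$ and intensities $\nu_\tau\ge0$ such that $\sum_\tau\ell_\tau\nu_\tau<\infty$. Independently for each $u\in\mathbb Z$ and each $\tau$, start a Poisson$(\nu_\tau)$ number of \emph{runs} of type $\tau$ at $u$. Each of them covers the sites $u,\dots,u+\ell_\tau-1$. Let $(U_i)$ be i.i.d.\ uniform variables on $[0,1]$, independent of the runs. We call $(P_i)$ a \emph{run sequence} if $P_i$ is a fixed measurable function of $U_i$ and of the numbers of runs of each type that cover $i$.

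\begin{lemma}\label{runs}
A run sequence is strictly stationary, and $\alpha_k\le3\sum_{\tau:\,\ell_\tau>k}\ell_\tau\nu_\tau$ for $k\ge1$.
\end{lemma}
\begin{proof}
Stationarity is clear. The expected number of runs covering both $0$ and $k$ is $\epsilon=\sum_\tau(\ell_\tau-k)_+\nu_\tau$. Deleting these runs changes the sequence with probability at most $\epsilon$. After the deletion, the coordinates $i\le0$ and $i\ge k$ are functions of disjoint families of independent variables. Each of $\Pr(E\cap E')$, $\Pr(E)$ and $\Pr(E')$ has changed by at most $\epsilon$, so $\alpha_k\le3\epsilon$.
\end{proof}

\section{Inconsistency of every estimator when the rate is unspecified}
The Patra--Sen estimator, tuned as in Theorem 5.2 of \citet{das}, is consistent for every stationary finitely dependent sequence. Any estimator with this property fails as badly as possible on some strongly mixing sequence.

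\begin{theorem}\label{none}
Suppose that $T_n\to\pi_0$ in probability for every stationary finitely dependent sequence whose marginal density is a step function. Then there are a stationary sequence with $\mathrm{Unif}[0,1]$ marginals, so that $\pi_0=1$, and integers $n_j\to\infty$ such that
\begin{enumerate}
\item[(i)] $\alpha_k\to0$;
\item[(ii)] for each $x$, $\Cov(\one\{P_0\le x\},\one\{P_k\le x\})=0$ for all large $k$;
\item[(iii)] $T_{n_j}\to0$ and $\sqrt{n_j}\,\|F_{n_j}-F\|_\infty\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Strongly mixing sequences are ergodic. Hence no choice of estimator allows the root-$n$ hypothesis in Theorem 5.2 of \citet{das} to be relaxed to $\|F_n-F\|_\infty\to0$ almost surely. Section 5.1 of that paper also states that $\sqrt n\|F_n-F\|_\infty=O_P(1)$ whenever the covariances in (ii) are summable for each $x$. Theorem~\ref{none} is a counterexample to that statement.

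The proof is a diagonal argument in the spirit of \citet{an}, who showed that densities cannot be estimated consistently from all ergodic processes. Here the example can be made strongly mixing because a change of very small mass moves $\pi_0$ from $1$ to $0$. Functionals with this kind of instability were studied by \citet{donoho}.

\subsection{Proof of Theorem \ref{none}}
We shall choose intervals $I_j\subseteq(2^{-j},2^{1-j}]$ and integers $1=n_0<n_1<\cdots$. Let $H_j$ be the right-hand subinterval of $I_j$ of length $2^{-j}|I_j|$. For $j\ge1$, runs of type $j$ have length $n_j$ and intensity $\nu_j$, where
\[
n_j\nu_j=-\log(1-2^{-j})\le2^{1-j}.
\]
A given site is therefore covered by a run of type $j$ with probability $2^{-j}$.

If $U_i$ lies in none of the $I_j$, put $P_i=U_i$. If $U_i\in I_j$, let $P_i$ be its image under an increasing affine map of $I_j$. This map is onto $H_j$ if a run of type $j$ covers $i$, and onto $I_j\setminus H_j$ otherwise. Then $P_i$ is uniform on $[0,1]$. Lemma~\ref{runs} gives $\alpha_k\le6\sum_{j:n_j>k}2^{-j}\to0$, which is (i). For fixed $x$, the indicator $\one\{P_i\le x\}$ depends only on $U_i$ and on covering runs of at most one type, which gives (ii).

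Now make the choices inductively. Given $I_l$ and $n_l$ for $l<j$, take $|I_j|=2^{-j}/n_{j-1}$. Define a sequence $Q^{(j)}$ in the same way as $(P_i)$, except that all runs of type $j$ are removed and $Q^{(j)}_i=U_i$ whenever $U_i\notin I_1\cup\dots\cup I_j$. Its law involves only choices already made. It is stationary and finitely dependent, and its density is a step function that vanishes on $H_j$. Its null proportion is therefore $0$, and we can choose $n_j>\max(n_{j-1},\,j|H_j|^{-2})$ with
\[
\Pr\big(|T_{n_j}(Q^{(j)}_1,\dots,Q^{(j)}_{n_j})|>1/j\big)\le1/j .
\]

The sequences $(P_i)$ and $Q^{(j)}$ agree on $\{1,\dots,n_j\}$ unless a run of type $j$ meets this set, or one of $U_1,\dots,U_{n_j}$ lies in $\bigcup_{l>j}I_l$. The probability of these exceptions is at most
\[
2n_j\nu_j+n_j\sum_{l>j}\frac{2^{-l}}{n_{l-1}}\le5\cdot2^{-j}.
\]
Hence $T_{n_j}(P_1,\dots,P_{n_j})\to0$ in probability. When the sequences agree, $F_{n_j}(H_j)=0$, so $\sqrt{n_j}\|F_{n_j}-F\|_\infty\ge\sqrt{n_j}|H_j|/2\ge\sqrt j/2$. \qed

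\section{Optimality of the estimator of \citet{storey}}
From now on a rate $a$ is fixed. Storey's estimator with threshold $1-\delta$, truncated at one, is
\[
\hat\pi^{S}_\delta=\min\big\{1,\ F_n((1-\delta,1])/\delta\big\}.
\]

\begin{tcolorbox}
\begin{theorem}\label{known}
For every rate $a$, every $n\ge1$ and every $\delta\in(0,1/2]$,
\[
\frac1{1000}\min(1,A)\le R_n(a,\cS_\delta)\le3\min(1,A).
\]
The upper bound holds for $\hat\pi^S_\delta$. The lower bound holds already for finitely dependent sequences in $\cM(a)$ with nonincreasing densities.
\end{theorem}
\end{tcolorbox}

The proof is in the appendix. Storey's estimator ignores both the rate $a$ and the order of the observations. By the theorem, using them improves the worst-case error over $\cS_\delta$ by at most a universal factor.

In the lower bound, part of the mass of $(1-\delta,1]$ arrives in runs that are as long as the rate permits. The statistician may be able to recognise the runs. They cannot be discarded, however, because they contribute to the marginal density, and their total mass is hard to estimate when they are few. Long excursions play a similar role in the counterexamples to the central limit theorem of \citet{dmr} and \citet{bradley}.

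\section{Optimality of the histogram estimator}
The Patra--Sen estimator is designed for alternatives that may vanish anywhere. For this problem we use the lowest bar of a histogram, an estimator studied under independence by \citet{nm}. Divide $[0,1]$ into $D=\lceil2/\delta\rceil$ bins $J_1,\dots,J_D$ of equal length, and put
\[
\hat\pi^H_\delta=D\min_{j\le D}F_n(J_j)\in[0,1].
\]
This estimator does not use the rate $a$ either.

\begin{tcolorbox}
\begin{theorem}\label{main}
For every rate $a$, every $n\ge1$ and every $\delta\in(0,1/2]$,
\[
\frac1{1100}\,r_n(\delta)\le R_n(a,\cZ_\delta)\le153\,r_n(\delta).
\]
The lower bound holds already for finitely dependent sequences in $\cM(a)$. The upper bound holds for $\hat\pi^H_\delta$. More generally, every sequence in $\cM(a)$ with a marginal density satisfies
\begin{equation}\label{oracle}
\E|\hat\pi^H_\delta-\pi_0|\le\Big(D\min_{j\le D}F(J_j)-\pi_0\Big)+153\,r_n(\delta).
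\end{equation}
\end{theorem}
\end{tcolorbox}

The term $B$ has the following explanation. Supplying one bin through runs of length $k+1$ multiplies the variance of its count by about $k+1$, and adds about $\delta$ to $\alpha_k$. The rate allows this in about $a_k/\delta$ bins at once. The lowest of these bars then falls short by about $\{(k+1)\log(a_k/\delta)/(n\delta)\}^{1/2}$, and $B$ is the worst case over $k$. The upper bound shows that no other strongly mixing mechanism does more damage than $A+B$.

The same arguments apply when the density is only nearly flat around its minimum.

\begin{theorem}\label{smooth}
For every rate $a$, every $n\ge1$, every $s>0$ and every $\delta\in(0,1/2]$,
\[
\frac1{1100}\min\{\delta^s,r_n(\delta)\}\le R_n(a,\cH_s)\le\delta^s+153\,r_n(\delta).
\]
In particular, $R_n(a,\cH_s)\asymp\delta_n^s$ whenever $\delta_n^s\asymp r_n(\delta_n)$. For $s\le1$, the same bounds hold with the H\"older ball in place of $\cH_s$.
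\end{theorem}

Both theorems are proved in the appendix. We have not tried to optimise the constants.

\subsection{Particular mixing rates}
Three natural goals lead to three different conditions on the rate.

\begin{corollary}\label{three}
Let $a$ be a rate.
\begin{enumerate}
\item[(i)] If $a_k\to0$, there is a sequence $\delta_n\to0$, depending only on $a$, such that $\hat\pi^H_{\delta_n}$ is consistent for every sequence in $\cM(a)$ with a marginal density.
\item[(ii)] For fixed $\delta$, $R_n(a,\cZ_\delta)=O(n^{-1/2})$ if and only if $\sum_ka_k<\infty$. The same holds for $\cS_\delta$.
\item[(iii)] For fixed $s$, the risk $R_n(a,\cH_s)$ has the order $(\log n/n)^{s/(2s+1)}$ of independent data if and only if $a_k=0$ for all large $k$. The same holds for the H\"older ball if $s\le1$.
\end{enumerate}
\end{corollary}

Table~\ref{rates} evaluates the risks for the usual rates. The computations are in Section~\ref{comp}.

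\begin{table}[ht]
\centering
\caption{Exact orders of the minimax risk. Entries of the middle column are to be truncated at $1$. The implied constants depend only on $a$ and $s$.}\label{rates}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
$a_k$ & $R_n(a,\cZ_\delta)$ & $R_n(a,\cH_s)$, $n\to\infty$\\ \hline
$0$ for all large $k$ & $\{\log(1/\delta)/(n\delta)\}^{1/2}$ & $(\log n/n)^{s/(2s+1)}$\\ \hline
$\exp(-k^\gamma)$, $\gamma>0$ & $\{\log^{1+1/\gamma}(1/\delta)/(n\delta)\}^{1/2}$ & $\{(\log n)^{1+1/\gamma}/n\}^{s/(2s+1)}$\\ \hline
$(k+1)^{-\gamma}$, $\gamma>1$ & $(n\delta^{1+1/\gamma})^{-1/2}$ & $n^{-s/(2s+1+1/\gamma)}$\\ \hline
$(k+1)^{-1}$ & $\{\log(2+n\delta^2)/(n\delta^2)\}^{1/2}$ & $(\log n/n)^{s/(2s+2)}$\\ \hline
$(k+1)^{-\gamma}$, $0<\gamma<1$ & $n^{-\gamma/(1+\gamma)}/\delta$ & $n^{-\gamma s/\{(1+\gamma)(1+s)\}}$\\ \hline
\end{tabular}
\end{table}

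For example, take Lipschitz densities and the mixing order $k^{-5}$ assumed by \citet{das}. The best possible error is of order $n^{-5/16}$, against $(\log n/n)^{1/3}$ under independence.

\section{Remarks}
\citet{das} also considers $\rho$-mixing, and Theorem~\ref{none} has no analogue there. Suppose that the maximal correlation coefficient satisfies $\rho_k<1$ for one $k$. Put $\sigma_n=\sup_I\|n(F_n-F)(I)\|_2$, where $I$ ranges over intervals. The classical doubling argument, which shifts the second half of the sample by $k$ sites, gives $\sigma_{2n}\le\sqrt{2+2\rho_k}\,\sigma_n+2k$. By subadditivity, $\sigma_n=O(n^{1-\epsilon})$ for some $\epsilon>0$. Since $\E|\hat\pi^H_\delta-D\min_jF(J_j)|\le D^2\sigma_n/n$, the choice $\delta_n=1/\log n$ is consistent for all such sequences with a density. So the question that closes \citet{das} has opposite answers for its two notions of mixing when no rate is specified.

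Our lower bounds concern the worst case over $\cM(a)$, and the range of dependence of the least favourable sequences may grow with $n$. Smaller errors may be possible in a specified model, such as a Gaussian autoregression. The optimal estimators use $\delta$; over $\cH_s$, the best choice of $\delta$ depends on $a$ and $s$. We have not determined the exact price of choosing $\delta$ from the data.

\section{Appendix}
\subsection{Upper bounds in Theorems \ref{known}, \ref{main} and \ref{smooth}}
We use the inequality of \citet{ibragimov}: if $X$ is $\cF$-measurable and $Y$ is $\mathcal G$-measurable, then $|\Cov(X,Y)|\le4\alpha(\cF,\mathcal G)\|X\|_\infty\|Y\|_\infty$. Random signs extend it to vectors, a device also used by \citet{rio}.

\begin{lemma}\label{signs}
Let $(X_j)_{j\le D}$ be $\cF$-measurable with $\sum_j|X_j|\le1$, and let $(Y_j)_{j\le D}$ be $\mathcal G$-measurable with $\sum_j|Y_j|\le c$. Then
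\[
\sum_j|\Cov(X_j,Y_j)|\le4c\,\alpha(\cF,\mathcal G),\qquad
\E\max_j|\E(Y_j\mid\cF)-\E Y_j|\le4c\,\alpha(\cF,\mathcal G).
\]
\end{lemma}
\begin{proof}
After changing the signs of some $X_j$, we may assume that all the covariances are nonnegative. Their sum is the average of $\Cov(\sum_j\epsilon_jX_j,\sum_j\epsilon_jY_j)$ over $\epsilon\in\{-1,1\}^D$, which gives the first bound. For the second, let $X_j$ be the sign of $\E(Y_j\mid\cF)-\E Y_j$ at the first index attaining the maximum, and zero at the other indices. The left side then equals $\sum_j\Cov(X_j,Y_j)$.
\end{proof}

Let $q$ attain the minimum in $A$, and write $W=W(q)$. Split the sample into the blocks $G_t=\{(t-1)q+1,\dots,tq\}\cap\{1,\dots,n\}$, and put $\cF_t=\sigma(P_i:i\le(t-2)q)$. The observations in $G_t$ are $\cF_{t+2}$-measurable, and their mixing coefficient with $\cF_t$ is at most $a_q$. For a Borel set $I$, let
\[
\xi_t(I)=\sum_{i\in G_t}\one\{P_i\in I\},\qquad v(I)=2\sum_{k=0}^{q-1}\big|\Cov(\one\{P_0\in I\},\one\{P_k\in I\})\big| .
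\]
Then $\Var\xi_t(I)\le|G_t|v(I)$.

\begin{lemma}\label{oneset}
If $F(I)\le\delta$, then $\E|F_n(I)-F(I)|\le3\delta A$.
\end{lemma}
\begin{proof}
The covariance at lag $k$ is at most $\min(\delta,a_k)=\delta b_k$ in absolute value, so $v(I)\le2\delta W$. The variables $\xi_t(I)-\E(\xi_t(I)\mid\cF_t)$ are martingale differences along the odd $t$, and also along the even $t$. Their variances are at most $|G_t|v(I)$. Hence their total has $L^1$ norm at most $\sqrt{2nv(I)}\le2\sqrt{n\delta W}$.

For $i\in G_t$, let $E$ be the event $\{\Pr(P_i\in I\mid\cF_t)>F(I)\}$. Then
\[
\E|\Pr(P_i\in I\mid\cF_t)-F(I)|=2\Cov(\one_E,\one\{P_i\in I\})\le2\delta b_q .
\]
Thus $n\E|F_n(I)-F(I)|\le2\sqrt{n\delta W}+2n\delta b_q$, which is at most $3n\delta A$ by \eqref{optq}.
\end{proof}

The next lemma is the main step. It is one-sided, and it uses the fact that a block count can fall below its mean by at most $q\delta$.

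\begin{lemma}\label{manysets}
Let $I_1,\dots,I_D$ be disjoint Borel sets with $F(I_j)\le\delta$ and $D\le3/\delta$. If $A+B<1$, then
\[
\E\max_{j\le D}\big(F(I_j)-F_n(I_j)\big)_+\le48\,\delta(A+B).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: few sets have a large variance.} Order the sets so that $v_j=v(I_j)$ is nonincreasing, and put $u_k=a_k/\delta$. By Lemma~\ref{signs}, the absolute covariances at lag $k$ of the first $j$ sets add up to at most $\min(j\delta,4a_k)$. Since $jv_j\le v_1+\dots+v_j$,
\[
v_j\le8\delta\sum_{k=0}^{q-1}\min(1,u_k/j).
\]
We claim that
\begin{equation}\label{sorted}
v_j\log(j+1)\le8\delta(W+4K)\qquad(1\le j\le D).
\end{equation}
This is clear for $j=1$, so let $j\ge2$. If $u_k\le\sqrt j$, then $u_k/j\le b_k/\sqrt j$. These terms add up to at most $W/\sqrt j\le W/\log(j+1)$. The remaining indices form a set $\{0,\dots,N-1\}$. If $N\ge1$, then
\[
K\ge N\log u_{N-1}\ge\tfrac12N\log j\ge\tfrac14N\log(j+1).
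\]
This proves \eqref{sorted}.

\textbf{Step 2: an exponential supermartingale for each set.} Put
\[
x=2q+4\sqrt{n\delta(W+4K)},\qquad\theta_j=\frac{2\log(j+1)}x,
\]
and define
\[
z_{tj}=\E\xi_t(I_j)-\xi_t(I_j),\qquad y_{tj}=\frac{e^{\theta_jz_{tj}}-1}{\theta_j}.
\]
Since $x\ge2q$ and $\delta\le1/2$,
\begin{equation}\label{small}
\theta_jz_{tj}\le\theta_j\E\xi_t(I_j)\le\theta_jq\delta\le\delta\log(1+3/\delta)\le1 .
\end{equation}
Until the last paragraph of the proof, sums over $t$ run through the blocks of one parity. Write
\begin{equation}\label{split}
\sum_tz_{tj}=Z_j+\sum_t\E y_{tj}+\sum_t\{\E(y_{tj}\mid\cF_t)-\E y_{tj}\},
\qquad Z_j=\sum_t\{z_{tj}-\E(y_{tj}\mid\cF_t)\}.
\end{equation}
We have $\E(e^{\theta_jz_{tj}}\mid\cF_t)=1+\theta_j\E(y_{tj}\mid\cF_t)\le\exp\{\theta_j\E(y_{tj}\mid\cF_t)\}$. Successive conditioning gives $\E e^{\theta_jZ_j}\le1$. Therefore $\Pr(Z_j>ux)\le(j+1)^{-2u}$ for $u>0$, and
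\[
\E\max_j(Z_j)_+\le x+x\sum_{j\ge1}\int_1^\infty(j+1)^{-2u}\,du\le2x .
\]

\textbf{Step 3: the other two terms of \eqref{split}.} For $y\le1$ we have $e^y-1\le y+y^2$. By \eqref{small}, \eqref{sorted} and the choice of $x$,
\[
\sum_t\E y_{tj}\le\theta_j\sum_t\Var\xi_t(I_j)\le\theta_jnv_j\le x\qquad\text{for every }j.
\]
Next, $y_{tj}$ differs by a constant from
\[
\theta_j^{-1}e^{\theta_j\E\xi_t(I_j)}\big(e^{-\theta_j\xi_t(I_j)}-1\big).
\]
By \eqref{small}, this variable is at most $e\,\xi_t(I_j)$ in absolute value. The sets are disjoint, so these absolute values add up over $j$ to at most $e|G_t|$. Lemma~\ref{signs} gives
\[
\E\max_j|\E(y_{tj}\mid\cF_t)-\E y_{tj}|\le4e|G_t|a_q .
\]

Adding the three terms over both parities, we obtain
\[
n\,\E\max_j\big(F(I_j)-F_n(I_j)\big)_+\le6x+4e\,na_q .
\]
By \eqref{optq}, $x\le n\delta(4A+8B)$. Also $b_q\le A<1$, so $a_q=\delta b_q\le\delta A$. The lemma follows.
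\end{proof}

If $f\in\cS_\delta$, then $F((1-\delta,1])=\pi_0\delta\le\delta$. Lemma~\ref{oneset}, together with $|\hat\pi^S_\delta-\pi_0|\le1$, gives the upper bound in Theorem~\ref{known}.

Inequality \eqref{oracle} is trivial if $A+B\ge1$, so assume that $A+B<1$. Note that $2/\delta\le D\le3/\delta$. Let $J$ be a bin of smallest probability, so that $F(J)\le1/D\le\delta$. Since $\hat\pi^H_\delta\le DF_n(J)$, Lemma~\ref{oneset} yields
\[
\E(\hat\pi^H_\delta-\pi_0)_+\le DF(J)-\pi_0+9A .
\]
Because $f\ge\pi_0$ almost everywhere, each bin $J_j$ contains a set $I_j$ with $F(I_j)=\pi_0/D$. Then $\pi_0-\hat\pi^H_\delta\le D\max_j(F(I_j)-F_n(I_j))$, and Lemma~\ref{manysets} yields
\[
\E(\pi_0-\hat\pi^H_\delta)_+\le144(A+B).
\]
This proves \eqref{oracle}. Every interval of length $\delta$ contains a bin, up to endpoints. The first term of \eqref{oracle} is therefore zero on $\cZ_\delta$ and at most $\delta^s$ on $\cH_s$. This gives the upper bounds in Theorems~\ref{main} and~\ref{smooth}. \qed

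\subsection{Lower bounds in Theorems \ref{known}, \ref{main} and \ref{smooth}}
Call $h>0$ \emph{admissible} if there are integers $1\le M\le1/\delta$ and $1\le q\le n$, and numbers $1=w_0\ge\dots\ge w_{q-1}\ge w_q=0$ with sum $w$, such that
\begin{equation}\label{adm}
M\delta w_k\le a_k\quad(0\le k<q),\qquad h\le\frac wq,\qquad h^2\le\frac{w\log(M+1)}{n\delta}.
\end{equation}
An admissible $h$ is at most $1$, and every smaller positive number is admissible with the same parameters.

Let $\varphi$ be either the uniform density on $(0,1]$ or the triangular density $4\min(t,1-t)$ on $(0,1]$. Let $\varphi_j$ be this density rescaled to the cell $C_j=(1-j\delta,1-(j-1)\delta]$, so that $\varphi_j\le2/\delta$.

\begin{lemma}\label{lower}
Let $h$ be admissible. There are $M+1$ finitely dependent sequences in $\cM(a)$, with marginal densities $f_0\equiv1$ and
\begin{equation}\label{fj}
f_j=\omega-d\sum_{l=1}^M\varphi_l-d'\varphi_j\qquad(1\le j\le M),
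\end{equation}
where $\omega$ is a constant and $0\le d,d'\le\delta h/8$, such that every estimator satisfies
\[
\max_{0\le j\le M}\E_j|T_n-\pi_0(f_j)|\ge h/100 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: the sequences.} Put $\lambda=\delta/8$, $\Lambda=M\lambda$ and $\psi(y)=\int_0^1e^{-yt}\,dt$. Define $\nu_\ell$ by $\ell\nu_\ell=\lambda(w_{\ell-1}-w_\ell)$ for $1\le\ell\le q$. Then
\begin{equation}\label{moments}
\sum_{\ell>k}\ell\nu_\ell=\lambda w_k\quad(0\le k\le q),\qquad\sum_\ell\ell^2\nu_\ell=\lambda w .
\end{equation}
A type of run is a pair consisting of a length $\ell\le q$ and a label $l\le M$. In sequence $0$, all types of length $\ell$ have intensity $\nu_\ell$. In sequence $j\ge1$, the types with label $j$ have the smaller intensities $\nu_\ell(1-h\ell/w)$, which are nonnegative by \eqref{adm}. The other intensities are unchanged.

Given the runs, the p-values are drawn independently, by the same rule in all $M+1$ sequences. If site $i$ is covered, choose one of the covering runs uniformly at random and draw $P_i$ from $\varphi_l$, where $l$ is its label. If it is not covered, draw $P_i$ from
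\[
g=e^{\Lambda}\Big(1-\lambda\psi(\Lambda)\sum_{l=1}^M\varphi_l\Big).
\]
This is a density on $[0,1]$, because $\lambda\sum_l\varphi_l\le1/4$ and $\Lambda\psi(\Lambda)=1-e^{-\Lambda}$. By Lemma~\ref{runs}, \eqref{moments} and \eqref{adm}, each sequence has $\alpha_k\le3M\lambda w_k\le a_k$ for $1\le k<q$, and $\alpha_k=0$ for $k\ge q$.

\textbf{Step 2: the marginals.} The numbers of runs with the various labels that cover a given site are independent Poisson variables. If their means are $\lambda_l$, then label $l$ is chosen with probability $\lambda_l\psi(\lambda_1+\dots+\lambda_M)$. In sequence $0$ every $\lambda_l$ equals $\lambda$, so $f_0\equiv1$.

In sequence $j$ we have $\lambda_j=\lambda(1-h)$ by \eqref{moments}, and the total is $\Lambda'=\Lambda-\lambda h$. The marginal density is $e^{-\Lambda'}g+\lambda\psi(\Lambda')(\sum_l\varphi_l-h\varphi_j)$. This is \eqref{fj} with
\[
\omega=e^{\lambda h},\qquad d=\lambda\{\omega\psi(\Lambda)-\psi(\Lambda')\},\qquad d'=\lambda h\psi(\Lambda').
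\]
From $\psi(\Lambda)\le\psi(\Lambda')\le\omega\psi(\Lambda)$ we get $0\le d\le\lambda(\omega-1)\le\lambda h$. From $0\le\Lambda'\le1/8$ we get $\lambda h/2\le d'\le\lambda h$. Integrating \eqref{fj} gives $\omega=1+Md+d'$. Since $\max\varphi\ge1$ and $M\le1/\delta$, the common value $\pi'$ of $\pi_0(f_1),\dots,\pi_0(f_M)$ satisfies
\[
\pi'\le\omega-\frac{d+d'}\delta\le1-d'\Big(\frac1\delta-1\Big)\le1-\frac h{32}.
\]

\textbf{Step 3: the sequences are hard to distinguish.} We use the second moment method for mixtures \citep[see][]{is}. Reveal all runs that meet $\{1,\dots,n\}$. Given these runs, the law of $P_1,\dots,P_n$ is the same in every sequence. So the likelihood ratio $L_j$ of sequence $j$ to sequence $0$ depends only on the runs with label $j$. Under sequence $0$, the $L_j$ are independent with mean one.

The likelihood ratio of Poisson$(\mu')$ to Poisson$(\mu)$ has second moment $\exp\{(\mu'-\mu)^2/\mu\}$. A revealed run of length $\ell$ has $n+\ell-1\le2n$ possible starting points. By \eqref{moments} and \eqref{adm},
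\[
\log\E_0L_j^2\le2n\sum_\ell\nu_\ell\Big(\frac{h\ell}w\Big)^2=\frac{n\delta h^2}{4w}\le\frac14\log(M+1).
\]
For $\bar L=M^{-1}\sum_jL_j$, this gives $\Var_0\bar L\le\{(M+1)^{1/4}-1\}/M\le1/4$. Hence $\E_0\min(1,\bar L)=1-\frac12\E_0|\bar L-1|\ge3/4$, and
\[
\E_0|T_n-1|+\frac1M\sum_{j=1}^M\E_j|T_n-\pi'|\ge(1-\pi')\,\E_0\min(1,\bar L)\ge\frac{3h}{128}.
\]
One of the $M+1$ risks is therefore at least $3h/256\ge h/100$.
\end{proof}

We apply the lemma with two choices of the parameters.

\medskip\noindent\textbf{Case 1: one cell.} Let $q$ be the least positive integer with $q^2\ge n\delta W(q)$. Then $q\le n$, because $W(n)\le n$. Take $M=1$ and $w_k=b_k$ for $k<q$, so that $w=W(q)$. The number $h_A=W(q)/(2q)$ is admissible, since $h_A^2\le w/(4n\delta)$ and $1/4<\log2$. If $q=1$, then $h_A=1/2$. If $q\ge2$, minimality gives
\[
q^2/4\le(q-1)^2<n\delta W(q-1)\le n\delta W(q),
\]
so $A\le5W(q)/q=10h_A$. In both cases $h_A\ge\min(1,A)/10$.

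\medskip\noindent\textbf{Case 2: many cells.} Fix $k$ with $a_k>\delta$. Take $M=\lfloor a_k/\delta\rfloor$, $q=\min(k+1,n)$ and $w_0=\dots=w_{q-1}=1$. Then
\[
h_k=\min\Big\{1,\sqrt{q\log(M+1)/(n\delta)}\Big\}
\]
is admissible. If $q=n$, then $h_k=1$, because $\delta\le1/2<\log2$. Otherwise $q=k+1$, and $M+1\ge a_k/\delta$. It follows that $\sup_kh_k\ge\min(1,B)$.

\medskip
Take $\varphi$ uniform. Then $f_j$ is constant and minimal on $C_j$, so all the densities of Lemma~\ref{lower} belong to $\cZ_\delta$. In Case 1 they are also nonincreasing and belong to $\cS_\delta$. This proves the lower bound in Theorem~\ref{known}. The two cases together give
\[
r_n(\delta)\le\min(1,A)+\min(1,B)\le(1000+100)\,R_n(a,\cZ_\delta),
\]
which is the lower bound in Theorem~\ref{main}.

For Theorem~\ref{smooth}, replace each admissible $h$ above by $\min(h,\delta^s)$. With $\varphi$ uniform, $f_j$ is minimal on $C_j$ and has oscillation at most $h/4\le\delta^s$. Hence $f_j\in\cH_s$: use a subinterval of $C_j$ if $\eta\le\delta$, and any interval if $\eta>\delta$. With $\varphi$ triangular, $f_j$ has oscillation at most $h/2$ and Lipschitz constant at most $h/\delta$. For $s\le1$ this gives
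\[
|f_j(t)-f_j(t')|\le h\min(1,|t-t'|/\delta)\le|t-t'|^s ,
\]
so $f_j$ is in the H\"older ball. In either class, the minimax risk is at least $\min(\delta^s,1,A)/1000$ and at least $\min(\delta^s,1,B)/100$. The lower bound follows as before. \qed

\subsection{Proof of Corollary \ref{three} and of the entries of Table \ref{rates}}\label{comp}
If $n\delta\ge1$ and $W(\infty)=\sum_kb_k$ is finite, the choice $q=\lceil\sqrt{n\delta W(\infty)}\,\rceil$ gives
\begin{equation}\label{summable}
A\le3\sqrt{W(\infty)/(n\delta)} .
\end{equation}

\noindent\textbf{The table.} Put $L=\log(1/\delta)$. Since $K\ge L\ge\log2$, both $r_n(\delta)$ and the truncated entries are of order one when $n\delta<1$. So assume that $n\delta\ge1$. In the first three rows we have, respectively,
\[
W(\infty)\asymp1,\ \ K\asymp L;\qquad W(\infty)\asymp L^{1/\gamma},\ \ K\asymp L^{1+1/\gamma};\qquad W(\infty)\asymp K\asymp\delta^{-1/\gamma}.
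\]
In each of them, \eqref{summable} gives $r_n(\delta)\asymp\min(1,B)$.

In the last two rows, $K\asymp\delta^{-1/\gamma}$ still holds. Let $\gamma<1$ and $y=n^{-\gamma/(1+\gamma)}/\delta$. Then $W(q)/q\asymp\min(1,q^{-\gamma}/\delta)$, so $\min(1,A)\asymp\min(1,y)$. Also $B\asymp y^{(1+\gamma)/(2\gamma)}$, and this exponent exceeds one. Hence $r_n(\delta)\asymp\min(1,y)$.

Let $\gamma=1$ and $t=n\delta^2$. If $q\delta\le1$, then $W(q)/q=1$. If $z=q\delta\ge1$, the expression minimised in $A$ is of order $z/t+\log(ez)/z$. Thus $\min(1,A)\asymp\min\{1,\sqrt{\log(2+t)/t}\}$, while $B\asymp t^{-1/2}$.

This gives the middle column by Theorem~\ref{main}. Solving $\delta^s\asymp r_n(\delta)$ gives the last column by Theorem~\ref{smooth}.

\medskip\noindent\textbf{Part (i).} If $a_k\to0$ and $\delta$ is fixed, then $K<\infty$ and $W(q)/q\to0$, so $r_n(\delta)\to0$. Choose $\delta_n\to0$ so slowly that $r_n(\delta_n)\to0$. At every Lebesgue point $t$ of $f$, the average of $f$ over the bin containing $t$ tends to $f(t)$. Hence the first term of \eqref{oracle} also tends to zero.

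\medskip\noindent\textbf{Part (ii).} If $\sum_ka_k<\infty$, then $K$ and $W(\infty)$ are finite, and \eqref{summable} gives $r_n(\delta)=O(n^{-1/2})$. Conversely, a risk of order $n^{-1/2}$ over either class forces $A=O(n^{-1/2})$. The minimisers $q_n$ then tend to infinity, because $A\ge1/q_n$. By \eqref{optq}, $W(q_n)\le n\delta A^2/4$ is bounded. So $W(\infty)<\infty$, and $\sum_ka_k<\infty$.

\medskip\noindent\textbf{Part (iii).} Sufficiency is the first row of the table. Suppose that every $a_k$ is positive. Since $K\ge(k+1)\log(a_k/\delta)$ for each $k$, we have $K/L\to\infty$ as $\delta\to0$. Fix $c>0$ and put $\delta_n=c(\log n/n)^{1/(2s+1)}$. Then $r_n(\delta_n)/\delta_n^s\to\infty$, and Theorem~\ref{smooth} gives
\[
\liminf_{n\to\infty}\,(n/\log n)^{s/(2s+1)}R_n(a,\cH_s)\ge c^s/1100 .
\]
As $c$ is arbitrary, the limit is infinite. The same argument applies to the H\"older ball. \qed

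\end{document}
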